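# Asymptotically Non-Terminating Initial Values without Closed Forms: A Short Proof for Linear Programs with Real Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebiha, Moura and Matringe proved that the asymptotically non-terminating initial values of a linear loop with real spectrum form an explicit semi-linear set, the disjoint union of three families of cells. Their proof and its later variants solve the loop in closed form and then compare growth rates. We obtain the decomposition without solving the loop. The constraints come from multiplying the guard by the factors of one characteristic polynomial, in increasing order of the roots. Their correctness follows from the Cayley–Hamilton theorem and one descending induction, for every update matrix with real spectrum. We check separately that our cells are exactly the original ones. For matrices with non-real eigenvalues, we give a short proof that termination over the reals reduces to the case of a real spectrum.

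## 1 Introduction

A loop may halt on some inputs and run forever on others, and a static analyzer should be able to tell these inputs apart. For the programs

$$\textsf{while }(Fx>b)\ \{x:=Ax+c\},$$

a useful first step is to disregard finitely many iterations. An input is *asymptotically non-terminating* (ANT) if its orbit under the update satisfies the guard from some point on. The loop halts on all inputs exactly when there is no ANT input. In every case, the complement of the ANT set is a precondition for termination.

Termination of such loops with rational coefficients is decidable over the reals by Tiwari [2], and over the rationals by Braverman [3]. For integer loops, it was decided for diagonalizable updates by Ouaknine, Sousa Pinto and Worrell [4], and in general by Hosseini, Ouaknine and Worrell [5]. See [6] for a survey.

Rebiha, Moura and Matringe [1] computed the ANT set itself. Their main theorem [1, Theorems 7.1 and 7.2] concerns $\textsf{while }(fx>0)\ \{x:=Ax\}$, where $A$ has real spectrum. It writes the ANT set as a disjoint union $S\cup U\cup V$ of sets given by explicit linear equalities and inequalities. The proof constructs a modified Jordan basis, computes the powers of its blocks, and studies three asymptotic regimes. It assumes that $A$ is invertible and that $\bigcap_k\ker(fA^k)=\{0\}$. A further reduction then removes these assumptions.

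Shorter treatments of the asymptotic step are due to Frohn and Giesl [7], for triangular integer matrices, and to Zhu and Kincaid [8], for integer spectra. Both still start from a closed form of the $k$-th iterate. Our proof removes that stage. Its contributions are as follows.

**Generating the ANT set, for real spectrum:**

- We read the eventual sign of the guard from a list of linear forms defined by a one-line recursion (Lemma 4.1). The decomposition follows at once (Theorem 4.1). The argument uses no eigenvectors, no change of basis and no regularity assumption.
- We verify that the resulting sets coincide, cell by cell, with those of [1] (Proposition 4.1).

**Termination analysis:**

- For affine programs with real spectrum, we recover the semi-linearity and decidability statements of [1] (Corollary 5.1).
- For arbitrary spectrum, we reduce termination over the reals to the case of a real spectrum (Theorem 5.1 and Corollary 5.2). This does not need the termination criterion that [1] imports from a companion report.

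**Example 1.1 (Motivating example).** Consider the following loop, whose assignment is simultaneous.

```
while (x1 > 0) { (x1, x2, x3) := (x2, x3, -4*x1 + 4*x2 + x3); }
```

Its eigenvalues are $1$, $2$ and $-2$. A few vector–matrix products will show that its ANT set is defined by

$$\big[x_3>x_1\ \vee\ x_3=x_1>0\big]\ \wedge\ \big[3x_2+x_3>4x_1\ \vee\ (3x_2+x_3=4x_1\wedge x_2>0)\big].$$

Section 2 fixes notation, and Section 3 recalls the ANT set. Section 4 contains the main theorem. Section 5 treats affine programs and non-real eigenvalues. Section 6 compares the argument with earlier work, and Section 7 concludes. All proofs are in the Appendix.

## 2 Matrices and Loop Programs

Matrices are real, states are column vectors in $\mathbb R^n$, and linear forms are row vectors. A matrix has *real spectrum* if all its complex eigenvalues are real. A set is *semi-linear* if it is a finite union of sets, each defined by finitely many affine equalities and strict affine inequalities.

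The main theorem uses two facts from linear algebra:

- The eigenvalues of $A^2$, with multiplicity, are the squares of those of $A$.
- A square matrix is annihilated by its characteristic polynomial (Cayley–Hamilton).

**Definition 2.1.** The *affine program* $P(A,F,b,c)$ is $\textsf{while }(Fx>b)\ \{x:=Ax+c\}$, where the inequality is read coordinatewise. The *homogeneous program* $P(A,f)$ is the case in which $b=0$, $c=0$ and $F$ is a single row $f$.

The *orbit* of $x$ is given by $x^{(0)}=x$ and $x^{(k+1)}=Ax^{(k)}+c$. The program is *non-terminating* on $x$ if $Fx^{(k)}>b$ for all $k\ge0$.

## 3 The ANT Set

**Definition 3.1** ([1]). For $P=P(A,F,b,c)$, the set $ANT(P)$ consists of the inputs $x$ such that $Fx^{(k)}>b$ for all sufficiently large $k$.

**Example 3.1.** In Example 1.1, the input $(0,0,1)^\top$ gives the guard values $0,0,1,1,5,5,21,21,\dots$. The loop exits immediately, but the input is ANT.

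The next lemma collects the standard reductions. Put

$$A'=\begin{pmatrix}A&c\\0&1\end{pmatrix},\qquad F'=\begin{pmatrix}F&-b\\0&1\end{pmatrix}.$$

**Lemma 3.1.** *Let $P=P(A,F,b,c)$.*

1. *$P$ terminates on every input outside $ANT(P)$. If $K\subseteq\mathbb R^n$ is stable under $x\mapsto Ax+c$, then $P$ is non-terminating on some input in $K$ if and only if $ANT(P)\cap K\ne\emptyset$.*
2. *An input $x$ lies in $ANT(P)$ if and only if $\binom x1\in ANT(P(A',f'))$ for every row $f'$ of $F'$.*

We may therefore concentrate on homogeneous programs.

## 4 Generation of ANT Values

In this section $A$ is any $n\times n$ matrix with real spectrum, and $f$ is any linear form.

### 4.1 The constraints

Let $B=A^2$. Its eigenvalues are nonnegative. Let $d\ge0$ be the multiplicity of the eigenvalue $0$, and list the other $N=n-d$ eigenvalues with multiplicity, **in increasing order**:

$$0<\mu_1\le\mu_2\le\dots\le\mu_N.$$

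Define linear forms by

$$g_1=fB^d,\qquad g_{i+1}=g_i\,(B-\mu_iI)\quad(1\le i\le N).\tag{1}$$

By Cayley–Hamilton, $g_{N+1}=0$.

**Lemma 4.1.** *Let $y\in\mathbb R^n$. For all large $k$, the number $fB^ky$ has the sign of the last nonzero entry of $(g_1y,\dots,g_Ny)$. If there is no such entry, then $fB^ky=0$ for all large $k$.*

Taking $y=x$ controls the even iterations, and taking $y=Ax$ controls the odd ones. Accordingly, for $1\le i,j\le N$, define the cell

$$W_{i,j}=\{x:\ g_ix>0,\ \ g_lx=0\ \text{ for } l>i,\ \ \ g_jAx>0,\ \ g_lAx=0\ \text{ for } l>j\},$$

and group the cells into

$$S=\bigcup_{\mu_i=\mu_j}W_{i,j},\qquad U=\bigcup_{\mu_i>\mu_j}W_{i,j},\qquad V=\bigcup_{\mu_i<\mu_j}W_{i,j}.$$

**Theorem 4.1 (Main theorem).** *Let $A$ have real spectrum. An input $x$ is ANT for $P(A,f)$ if and only if each of the lists*

$$(g_1x,\dots,g_Nx)\qquad\text{and}\qquad(g_1Ax,\dots,g_NAx)$$

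*has a last nonzero entry, and both these entries are positive. Equivalently, $ANT(P(A,f))$ is the disjoint union of the cells $W_{i,j}$, and hence the disjoint union $S\cup U\cup V$.*

There are at most $n^2$ cells, built from at most $2n$ forms. Given the sorted eigenvalues, computing these forms takes $O(n^3)$ additions and multiplications, and no division.

**Example 4.1 (Running example).** In Example 1.1 we have $d=0$, $(\mu_1,\mu_2,\mu_3)=(1,4,4)$ and

$$B=\begin{pmatrix}0&0&1\\-4&4&1\\-4&0&5\end{pmatrix}.$$

Recursion (1) gives $g_1=(1,0,0)$, $g_2=(-1,0,1)$ and $g_3=0$. The two lists are

$$(x_1,\ x_3-x_1,\ 0)\qquad\text{and}\qquad(x_2,\ 3x_2+x_3-4x_1,\ 0),$$

which yields the formula announced in the Introduction.

### 4.2 Agreement with the original formulas

Theorem 4.1 determines the ANT set completely. The sets called $S$, $U$ and $V$ in [1] are written in other coordinates, and we now check that they are the same sets. No other result of this paper depends on this subsection.

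Let $d_\lambda$ be the multiplicity of $\lambda$ as an eigenvalue of $A$, with $d_\lambda=0$ if $\lambda$ is not an eigenvalue. The linear forms $\phi_{\lambda,t}$ of [1] are the coefficients in

$$fA^kx=\sum_{\lambda\ne0}\ \sum_{0\le t<d_\lambda}\phi_{\lambda,t}(x)\,k^t\lambda^k\qquad(k\ge d).\tag{2}$$

This is the binomial expansion of $A^k=\lambda^k\big(I+(A/\lambda-I)\big)^k$ on each generalized eigenspace with $\lambda\neq0$. Set $\phi_{\lambda,t}=0$ for $t\ge d_\lambda$, and put

$$\phi^\pm_{\rho,t}=\phi_{\rho,t}\pm\phi_{-\rho,t}\qquad(\rho>0).$$

The cells of [1, Propositions 7.4, 7.6 and 7.8] are attached to an eigenvalue $\lambda>0$ and a degree $0\le a<d_\lambda$. All of them require $\phi_{\nu,t}(x)=0$ for $|\nu|>\lambda$ and all $t$. Their other conditions on $x$ are as follows.

- **$S^\lambda_{a,a'}$**, for $0\le a'<d_\lambda$. We require $\phi^+_{\lambda,a}>0$, and $\phi^+_{\lambda,t}=0$ for $t>a$. We also require $\phi^-_{\lambda,a'}>0$, and $\phi^-_{\lambda,t}=0$ for $t>a'$.
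- **$U^{\lambda,\rho}_{a,a'}$**, for $0<\rho<\lambda$ and $0\le a'<\max(d_\rho,d_{-\rho})$. We require $\phi_{\lambda,a}>0$, and $\phi_{\lambda,t}=0$ for $t>a$. We also require $\phi^-_{\rho,a'}>0$, and $\phi^-_{\sigma,t}=0$ whenever $\rho<\sigma\le\lambda$, or $\sigma=\rho$ and $t>a'$.
- **$V^{\lambda,\rho}_{a,a'}$** is defined like $U^{\lambda,\rho}_{a,a'}$, with $\phi^+$ in place of $\phi^-$.

We have corrected two misprints in the index sets of [1]. There the degrees start at $1$, and for $V$ the bound on $a'$ is taken at $\lambda$ instead of $\rho$. The ranges above are those required by [1, Theorem 7.1]. With the printed ones, even $\textsf{while }(x>0)\ \{x:=x\}$ would have no cell.

Give each index $i$ the *label* $(\rho_i,t_i)$, where $\rho_i=\sqrt{\mu_i}$ and $t_i$ is the number of $l<i$ with $\mu_l=\mu_i$. The labels run, in increasing lexicographic order, through the pairs $(\rho,t)$ with $\rho>0$ and $0\le t<d_\rho+d_{-\rho}$.

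**Proposition 4.1.** *Let $A$ have real spectrum, take parameters in the ranges above, and let $i$ have label $(\lambda,a)$.*

1. *If $j$ has label $(\lambda,a')$, then $S^\lambda_{a,a'}=W_{i,j}$.*
2. *If $j$ has label $(\rho,a')$, then $U^{\lambda,\rho}_{a,a'}=W_{i,j}$ and $V^{\lambda,\rho}_{a,a'}=W_{j,i}$.*

*Every cell of Section 4.1 that does not arise in this way is empty. Thus $S$, $U$ and $V$ are the sets of the same names in [1].*

**Example 4.2 (Running example).** The nonempty cells are

$$\begin{aligned}
W_{1,1}&=S^1_{0,0}=\{x_1=x_2=x_3>0\},\\
W_{2,2}&=S^2_{0,0}=\{x_3>x_1,\ 3x_2+x_3>4x_1\},\\
W_{2,1}&=U^{2,1}_{0,0}=\{x_3>x_1,\ 3x_2+x_3=4x_1,\ x_2>0\},\\
W_{1,2}&=V^{2,1}_{0,0}=\{x_2>x_1=x_3>0\}.
\end{aligned}$$

## 5 Affine Programs and Complex Eigenvalues

Lemma 3.1 carries the main theorem over to affine programs.

**Corollary 5.1.** *Let $P=P(A,F,b,c)$, where $A$ has real spectrum. Then $ANT(P)$ is semi-linear. It is defined by the conditions of Theorem 4.1 for $A'$ and each row of $F'$, evaluated at $\binom x1$.*

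*If all coefficients are rational, termination of $P$ on $\mathbb Q^n$ is decidable. If moreover $A$ and $c$ have integer entries, so is termination on $\mathbb Z^n$.*

Now let $A$ be arbitrary. Write $\mathbb R^n=E^r\oplus E^{nr}$, where both summands are $A$-stable, the eigenvalues on $E^r$ are real, and those on $E^{nr}$ are non-real. Let $x^r$ be the component of $x$ in $E^r$, and let $A^r$ and $f^r$ be the restrictions of $A$ and $f$ to $E^r$. The following statement is [1, Theorem 4.2].

**Theorem 5.1.** *For every real matrix $A$, if $x$ is ANT for $P(A,f)$, then so is $x^r$.*

**Corollary 5.2.** *An affine program $P(A,F,b,c)$ is non-terminating on some real input if and only if the sets $ANT(P(A'^r,f'^r))$, for $f'$ a row of $F'$, have a common point. Each of these sets is given by Theorem 4.1.*

As in [1], when $A$ has non-real eigenvalues this tests the ANT set for emptiness, but does not describe the whole set.

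## 6 Discussion

The decomposition theorem is due to Rebiha, Moura and Matringe. What we offer is the description by the forms (1), together with its proof.

The simplest earlier route known to us is the dominant-term analysis of [7] and [8, Section 4], which goes back to Tiwari [2]. It establishes an expansion such as (2), orders the functions $k^t\rho^k$ by growth, and takes the sign of the leading coefficient. The last two steps are short, and most of the work lies in producing the coefficients. This is done with generalized eigenvectors in [1, 8], and by symbolic summation in [7]. Recent analyses of loops also obtain their asymptotics from a Jordan basis [9, Section 3.1], [10, Lemma 9].

Lemma 4.1 replaces all three steps by one inequality. The only relation between eigenvalues that it uses is $\mu_i\le\mu_{i+1}$, so repeated and distinct eigenvalues need no separate treatment. The forms $g_i$ may be linearly dependent, so the quotient construction of [1, Section 7.2] is unnecessary. Expansion (2) appears here only because the original cells are defined through it.

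Several ingredients are borrowed.

- Passing to $A^2$ to remove negative eigenvalues is standard. It is called chaining in [7], and it underlies the even–odd analysis of [1].
- The partial products in (1), and the triangular recurrence they satisfy, come from Putzer's method [11], in the discrete version of Elaydi and Harris [12]. That method solves the recurrence to compute matrix powers. We sort the eigenvalues and read off a sign without solving it.
- When all $\mu_i=1$, our induction is the familiar argument behind the nested ranking functions of Leike and Heizmann [13]. They apply it to iterated differences of the guard for unipotent updates in [14, Lemma 13]. This is the closest antecedent of Lemma 4.1 that we know.
- For Theorem 5.1 we use the classical device of passing to a multiple of a polynomial with nonnegative coefficients; see [15]. The related oscillation theorem for recurrences without positive roots is due to Bell and Gerhold [16].

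We do not reprove the abbreviated formulas for "normal" programs in [1, Theorems 8.2 and 8.3], which fail as printed for a nontrivial Jordan block. For $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $f=(1,0)$ and $x=(0,1)^\top$, all the coordinate products tested there vanish, although $fA^kx=k$. Theorem 4.1 covers those programs directly.

## 7 Conclusion

For a homogeneous linear loop with real spectrum, membership in the ANT set is decided by the last nonzero entries of two lists of linear forms. The forms come from the sorted factors of the characteristic polynomial of $A^2$, and one induction proves the test correct. This gives the decomposition $S\cup U\cup V$ of [1], degenerate cases included, without computing a closed form of the loop.

## References

[1] R. Rebiha, A. V. Moura, N. Matringe. Generating asymptotically non-terminating initial values for linear programs. arXiv:1407.4556, 2014.

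[2] A. Tiwari. Termination of linear programs. CAV 2004.

[3] M. Braverman. Termination of integer linear programs. CAV 2006.

[4] J. Ouaknine, J. Sousa Pinto, J. Worrell. On termination of integer linear loops. SODA 2015.

[5] M. Hosseini, J. Ouaknine, J. Worrell. Termination of linear loops over the integers. ICALP 2019.

[6] A. M. Ben-Amram, S. Genaim, J. Ouaknine, J. Worrell. Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.

[7] F. Frohn, J. Giesl. Termination of triangular integer loops is decidable. CAV 2019. arXiv:1905.08664.

[8] S. Zhu, Z. Kincaid. Reflections on termination of linear loops. CAV 2021. arXiv:2105.13941.

[9] F. Frohn, J. Giesl, P. Giesl, N. Lommen. On deciding constant runtime of linear loops. arXiv:2601.08492, 2026.

[10] E. Neumann, M. Tembo. Termination of real linear loops. arXiv:2605.00947, 2026.

[11] E. J. Putzer. Avoiding the Jordan canonical form in the discussion of linear systems with constant coefficients. *Amer. Math. Monthly* 73 (1966).

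[12] S. N. Elaydi, W. A. Harris. On the computation of $A^n$. *SIAM Review* 40 (1998).

[13] J. Leike, M. Heizmann. Ranking templates for linear loops. *Log. Methods Comput. Sci.* 11 (2015). arXiv:1503.00193.

[14] J. Leike, M. Heizmann. Geometric nontermination arguments. arXiv:1609.05207, 2016.

[15] M. Roitman, Z. Rubinstein. On linear recursions with nonnegative coefficients. *Linear Algebra Appl.* 167 (1992).

[16] J. P. Bell, S. Gerhold. On the positivity set of a linear recurrence sequence. *Israel J. Math.* 157 (2007).

[17] L. Khachiyan, L. Porkolab. Computing integral points in convex semi-algebraic sets. FOCS 1997.

[18] M. Safey El Din, L. Zhi. Computing rational points in convex semialgebraic sets and sum of squares decompositions. *SIAM J. Optim.* 20 (2010).

## A Appendix

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** A non-terminating input is ANT. Conversely, if $x\in K$ is ANT, then for large $k$ the point $x^{(k)}$ is a non-terminating input in $K$. This proves the first assertion. The second follows from the identity

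$$F'A'^k\binom x1=\binom{Fx^{(k)}-b}{1}.\qquad\square$$

### A.2 Proofs of Section 4.1

**Proof of Lemma 4.1.** Put $u_i(k)=g_iB^ky$. Then $u_1(k)=fB^{k+d}y$ and $u_{N+1}=0$, and (1) gives

$$u_i(k+1)=\mu_i\,u_i(k)+u_{i+1}(k)\qquad(1\le i\le N).\tag{3}$$

Let $s$ be the last index with $g_sy\ne0$, or $s=0$ if there is none. The sequences $u_i$ with $i>s$ all start at zero, so by (3) they stay zero. This settles the case $s=0$.

Suppose that $s\ge1$. Replacing $y$ by $-y$ if necessary, assume that $\varepsilon=g_sy>0$. We show, for $i=s,s-1,\dots,1$, that

$$u_i(k)\ge\varepsilon\mu_i^k\quad\text{for all large }k.$$

For $i=s$, equality holds by (3). If the bound holds for $i+1$, then (3) and $\mu_{i+1}\ge\mu_i$ give, for large $k$,

$$\frac{u_i(k+1)}{\mu_i^{k+1}}-\frac{u_i(k)}{\mu_i^{k}}=\frac{u_{i+1}(k)}{\mu_i^{k+1}}\ \ge\ \frac{\varepsilon}{\mu_i}.$$

Hence $u_i(k)/\mu_i^k\to+\infty$, and the bound holds for $i$. For $i=1$, it shows that $fB^{k+d}y>0$ for all large $k$. $\square$

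**Proof of Theorem 4.1.** We have $fA^{2k}x=fB^kx$ and $fA^{2k+1}x=fB^k(Ax)$. Lemma 4.1, applied to $x$ and to $Ax$, therefore gives the criterion. An input satisfying it lies in exactly one cell $W_{i,j}$, namely the one for which $i$ and $j$ are the positions of the two last nonzero entries. $\square$

### A.3 Proofs of Section 4.2

**Proof of Proposition 4.1.** We show that the two systems of forms differ by a triangular substitution with positive diagonal.

Write $\phi_l^\pm=\phi^\pm_{\rho_l,t_l}$, and let $\theta=T\frac{\mathrm d}{\mathrm dT}$, so that $\theta^tT^k=k^tT^k$. For $q=T^k$ with $k\ge d$, identity (2) reads

$$f\,q(A)=\sum_{l=1}^N(\theta^{t_l}q)(\rho_l)\,\phi_l^\pm,$$

with the sign $+$ for even $k$ and $-$ for odd $k$. By linearity, this holds for every even, respectively odd, polynomial $q$ divisible by $T^d$.

Take $q=T^{2d}\prod_{l<i}(T^2-\mu_l)$, respectively $T$ times this polynomial. The left side is then $g_i$, respectively $g_iA$.

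- For $l<i$, the polynomial $q$ vanishes at $\rho_l$ to order greater than $t_l$. So the coefficient of $\phi_l^\pm$ is zero.
- We have $q=(T-\rho_i)^{t_i}h$ with $h(\rho_i)>0$, because the $\mu_l$ are sorted. So the coefficient of $\phi_i^\pm$ is $t_i!\,\rho_i^{t_i}h(\rho_i)>0$.

Thus $g_i$ is a positive multiple of $\phi_i^+$ plus a combination of the $\phi_l^+$ with $l>i$. The same holds for $g_iA$ and the forms $\phi_l^-$. Consequently

$$W_{i,j}=\{\phi_i^+>0,\ \ \phi_l^+=0\ \text{ for } l>i,\ \ \ \phi_j^->0,\ \ \phi_l^-=0\ \text{ for } l>j\}.$$

These are the conditions listed in Section 4.2. Indeed, $\phi^+_{\sigma,t}$ and $\phi^-_{\sigma,t}$ both vanish exactly when $\phi_{\sigma,t}$ and $\phi_{-\sigma,t}$ both do. Also, where one of $\phi^\pm_{\lambda,t}$ vanishes, the other equals $2\phi_{\lambda,t}$.

It remains to check that every nonempty cell has labels in the stated ranges. Let $x\in W_{i,j}$, $m=\max(i,j)$ and $l=\min(i,j)$. Then

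$$2\phi_{\rho_m,t_m}(x)=\phi_m^+(x)+\phi_m^-(x)>0,$$

so $\rho_m$ is an eigenvalue and $t_m<d_{\rho_m}$. If $\rho_l=\rho_m$, then $t_l\le t_m<d_{\rho_m}$. If $\rho_l<\rho_m$, then $t_l<\max(d_{\rho_l},d_{-\rho_l})$, because one of $\phi_l^\pm(x)$ is nonzero. $\square$

### A.4 Proofs of Section 5

**Proof of Corollary 5.1.** The eigenvalues of $A'$ are those of $A$ together with $1$. So Lemma 3.1 and Theorem 4.1 give the description of $ANT(P)$.

For rational data, this description has computable real algebraic coefficients. The set is also convex, since each $x^{(k)}$ is an affine function of $x$. It is decidable whether a convex semi-algebraic set defined over $\mathbb Q$ contains an integer point [17], and whether it contains a rational point [18]; see also [6, Theorem 2.2]. Now apply the first part of Lemma 3.1 with $K=\mathbb Z^n$ or $K=\mathbb Q^n$. $\square$

**Proof of Theorem 5.1.** Let $B=A^2$. For a non-real eigenvalue $\omega$ of $A$, the argument of $\omega^2$ is $\pm\alpha$ with $0<\alpha\le\pi$. The least integer $e\ge1$ with $e\alpha\ge\pi/2$ satisfies $e\alpha\le\pi$, so $\operatorname{Re}(\omega^{2e})\le0$. Hence the polynomial

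$$T^{2e}-2\operatorname{Re}(\omega^{2e})\,T^e+|\omega|^{4e}$$

has nonnegative coefficients and vanishes at $\omega^2$.

Let $p=\sum_tp_tT^t$ be the product of these polynomials over the non-real eigenvalues, counted with multiplicity. Then $p\ne0$, all $p_t\ge0$, and $p(B)$ vanishes on $E^{nr}$ by Cayley–Hamilton.

Let $x$ be ANT, and let $y$ be $x$ or $Ax$. Since $p(B)y^r=p(B)y$, for all large $k$ we have

$$\sum_tp_t\,fB^{k+t}y^r=\sum_tp_t\,fB^{k+t}y>0.$$

By Lemma 4.1, applied to $A^r$ and $f^r$, the sign of $fB^ky^r$ is eventually constant. The inequality forces this sign to be positive. As $(Ax)^r=Ax^r$, the input $x^r$ is ANT. $\square$

**Proof of Corollary 5.2.** Suppose that the program is non-terminating on $x$. By Lemma 3.1 and Theorem 5.1, the component $\binom x1^r$ lies in all the stated sets.

Conversely, a common point of these sets is ANT for every $P(A',f')$. Its last coordinate is preserved by $A'$, so the last row of $F'$ forces it to be positive. Rescale the point so that this coordinate is $1$, and apply Lemma 3.1. $\square$
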